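\documentclass[final,3p,authoryear,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Sharp Dimension Limits for Maximum Likelihood Outlier Detection\\
within a Group of the Contaminated Gaussian Cluster-Weighted Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The contaminated Gaussian cluster-weighted model detects outliers without being told their proportion.
We study how far the dimension can grow before this fails.
Our results concern the global maximum likelihood fit to one group of $n$ observations, with $q$ responses, $p$ coefficients per response, and a fixed bound $\eta^*$ on the degree of contamination.
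Let $p/n\to\gamma>0$ and $q/n\to\kappa>0$, with $\gamma+\kappa<1$, and put $\gamma^*=\kappa/\{(\eta^*)^\kappa-1\}-1/(\eta^*-1)$.
If $\gamma>\gamma^*$, the fit labels a positive fraction of the observations as outliers in \emph{every} data set of full rank.
If $\gamma<\gamma^*$, there are data sets for which the fraction vanishes.
For Gaussian data, the fitted slopes are asymptotically as accurate as least squares exactly when $\gamma\le\gamma^*$.
Above $\gamma^*$ we compute the loss of accuracy and the fraction of false outliers, which tends to one as $\gamma\downarrow\gamma^*$.
Good leverage points cause a much earlier failure.
With contaminated Gaussian covariates, Gaussian errors, $p\ll n$ and $\ln^2n\ll q\ll n$, almost every typical point is labelled an outlier when $p^2q\gg n^2$.
When $p^2q\ll n^2$, false outliers are rare at any posterior cutoff below the imposed minimum proportion of good points.
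\end{abstract}

\end{frontmatter}

\section{Introduction}

A cluster-weighted model \citep[CWM;][]{Ger97} describes each group of a population by a distribution for the covariates and a regression of the responses on them.
\citet{PM14} take both the covariates and the errors to be contaminated Gaussian.
Posterior probabilities then sort the members of a group into typical points, outliers, good leverage points and bad leverage points.
Since the proportions of these types are estimated, the authors recommend the method for higher dimensions, where the data are hard to plot.
Their simulations, with two covariates and two responses, also show practically no loss of efficiency on Gaussian data.

This paper finds the dimensions at which these advantages end.
We consider the global maximum likelihood (ML) fit within one group, with $n$ observations, $p$ coefficients per response and $q$ responses.
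As in \citet{PM14}, the variance inflation is bounded by a constant $\eta^*$.
There are three main results.
\begin{enumerate}
\item When $p$ and $q$ are proportional to $n$, there is an explicit curve in the $(p/n,q/n)$ plane above which a positive fraction of outliers is reported in every data set of full rank. No assumption is made on how the data arose. The statement is false below the curve. For $p=q$ and the value $\eta^*=500$ used by \citet{PM14}, the threshold is $p\approx0.110\,n$.
\item For Gaussian data, the same curve marks the onset of inefficiency, and above it we solve the fit explicitly. This needs only $q\to\infty$. For instance, with $\eta^*=500$, $p/n\to0.2$ and $q=o(n)$, about $96\%$ of a clean sample is declared outlying and the squared error of the slopes doubles.
\item If the covariates are contaminated Gaussian and the errors are Gaussian, failure occurs at sublinear dimension. For $p\asymp q$ and $n^{2/3}\ll p\ll n$, the fit accepts the leverage points and rejects the typical points. The exponent $2/3$ is sharp in the sense of Proposition~\ref{pro:leverage}.
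\end{enumerate}

The underlying mechanism is old: a likelihood that is profiled over many mean parameters underestimates variances \citep{NS48,PT71}.
The closest earlier result known to us is that of \citet{FS99}, who show that the likelihood of multivariate Student $t$ regression is unbounded near the boundary of the parameter space.
Here the bound $\eta^*$ removes that degeneracy, and we describe a maximizer that exists.
\citet{WT23} study phase transitions in overparameterized heteroscedastic regression through a field theory and experiments.
\citet{Hen04} studies the breakdown of mixtures when outliers are added, and \citet{Ara26} finds a critical number of outliers for a Bayesian multivariate regression model.
The failure found here needs no outliers.
Exact high-dimensional limits are known for convex robust regression with one response \citep{EK13,DM16}, and for the existence of the logistic ML estimate \citep{CS20}.
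Those results assume a random design and a convex criterion.
Our criterion is not convex, and our lower bound is deterministic.
Its proof borrows the averaging of determinants used in volume sampling \citep{DRVW06,GS12}.

Section~\ref{sec:model} fixes the setting.
Sections~\ref{sec:universal}, \ref{sec:gaussian} and \ref{sec:leverage} state the three results, Section~\ref{sec:numbers} evaluates the formulas, and Section~\ref{sec:discussion} discusses their scope.
All proofs are in the appendices.

\section{The model}
\label{sec:model}

Let $X$ be the $n\times p$ matrix with rows $x_i^{*\prime}=(1,x_i')$, let $Y$ be the $n\times q$ matrix with rows $y_i'$, and let $p+q<n$.
A \emph{data set} always means one for which $Z=(X,Y)$ has rank $p+q$.
Within one group, the likelihood of the contaminated Gaussian CWM is the product of a covariate factor and a response factor, which share no parameters.
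The outlier labels and the regression coefficients depend only on the response factor, whose logarithm is
\begin{equation}
\ell(\beta,\Sigma,\alpha,\eta)=\sum_{i=1}^n\ln\left[\alpha\,\phi(y_i;\beta'x_i^*,\Sigma)+(1-\alpha)\,\phi(y_i;\beta'x_i^*,\eta\Sigma)\right].
\label{eq:lik}
\end{equation}
Here $\phi$ is the Gaussian density.
We fix $\alpha^*\in[1/2,1)$ and $\eta^*>1$, write $L=\ln\eta^*$, and maximize \eqref{eq:lik} subject to $\alpha\in[\alpha^*,1]$ and $\eta\in[1,\eta^*]$.
These are the closures of the ranges in \citet{PM14}, where $\alpha^*=1/2$ and $\eta^*=500$.
The maximum is attained, because each density is at most $(\eta^*)^{q/2}\phi(y_i;\beta'x_i^*,\eta^*\Sigma)$ and the Gaussian likelihood has compact upper level sets.
All statements hold for every choice of maximizer $(\hat\beta,\hat\Sigma,\hat\alpha,\hat\eta)$.

Let $\hat u_i$ be the fitted posterior probability that $y_i$ comes from the first term in \eqref{eq:lik}.
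Observation $i$ is \emph{flagged} if $\hat u_i<1/2$.
It is then reported as an outlier, or as a bad leverage point if $x_i$ is also judged atypical.
Put
\[
b_n=\#\{i:\hat u_i<1/2\},\qquad G_n=\max\ell-\max_{\eta=1}\ell .
\]
Thus $G_n$ is the gain in log-likelihood over Gaussian regression.
With several groups and known memberships, the results apply to each group, with $n$ its size.

\section{A lower bound for every data set}
\label{sec:universal}

\subsection{Finite samples}

For $w\in(0,\infty)^n$, let $m_j(w)=\binom nj^{-1}\sum_{|J|=j}\prod_{i\in J}w_i$, and define
\[
\bar F(w)=\frac1n\sum_{i=1}^n\ln w_i-\frac1q\ln\frac{m_{p+q}(w)}{m_p(w)} .
\]
For $S\subseteq\{1,\dots,n\}$, let $w^{S,\eta}$ equal $\eta$ on $S$ and $1$ elsewhere.
The number $\Lambda_n=\max_S\bar F(w^{S,\eta^*})$ depends only on $n$, $p$, $q$ and $\eta^*$.

\begin{pro}
\label{pro:finite}
For every data set,
\[
G_n\ge\frac{nq}{2}\Lambda_n+n\ln(1-\alpha^*)
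\qquad\text{and}\qquad
b_n\ge\frac1L\left(q\Lambda_n-2\ln\frac{2}{1-\alpha^*}\right).
\]
\end{pro}
\begin{proof}
See \ref{app:finite}.
\end{proof}

\subsection{The threshold}

In the rest of this section and in Section~\ref{sec:gaussian}, we assume that
\begin{equation}
q\to\infty,\qquad p/n\to\gamma>0,\qquad q/n\to\kappa\ge0,\qquad\gamma+\kappa<1 .
\label{eq:regime}
\end{equation}
Define
\begin{equation}
\gamma^*=\frac{\kappa}{(\eta^*)^\kappa-1}-\frac1{\eta^*-1},
\label{eq:threshold}
\end{equation}
where the first term is read as $1/L$ when $\kappa=0$.
For a compactly supported probability measure $\nu$ on $\mathbb R$ and $x\in(0,1)$, let $c_\nu(x)>0$ be the unique solution of
\[
\int h_x\,d\nu=x,\qquad\text{where}\quad h_x(\omega)=\frac{c_\nu(x)e^\omega}{1+c_\nu(x)e^\omega}.
\]
Let $\operatorname{av}_x$ denote the average over $x\in[\gamma,\gamma+\kappa]$, or the value at $\gamma$ if $\kappa=0$.
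Set
\[
\Phi(\nu)=\int\omega\,d\nu(\omega)+\operatorname{av}_x\ln\frac{(1-x)\,c_\nu(x)}{x}.
\]
Let $\Lambda$ be the maximum of $\Phi$ over all probability measures on $[0,L]$, and write $\nu_a=(1-a)\delta_0+a\delta_L$.

\begin{pro}
\label{pro:variational}
Under \eqref{eq:regime}, $\Lambda_n\to\Lambda$.
If $\gamma\le\gamma^*$, then $\Lambda=0$ and the maximizers of $\Phi$ are the point masses.
If $\gamma>\gamma^*$, then $\Lambda>0$ and the only maximizer is $\nu_{a^*}$, for some $a^*\in(0,1)$; moreover, $a^*\to0$ as $\gamma\downarrow\gamma^*$.
For $\kappa=0$ and $\gamma>\gamma^*$, the number $c=c_{\nu_{a^*}}(\gamma)$ is the larger root of
\begin{equation}
(1-\gamma)\eta^*c^2-\frac{\eta^*-1}{L}\,c+\gamma=0,
\qquad\text{and}\qquad
a^*=\frac{\{\gamma-(1-\gamma)c\}(1+\eta^*c)}{(\eta^*-1)c}.
\label{eq:explicit}
\end{equation}
\end{pro}
\begin{proof}
See \ref{app:variational}, where the case $\kappa>0$ is also reduced to a quadratic equation.
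\end{proof}

The next proposition is the main result.

\begin{pro}
\label{pro:sharp}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] If $\gamma>\gamma^*$, then $b_n\ge\{\Lambda/L-o(1)\}\,q$ uniformly over all data sets. In particular, if $\kappa>0$, then $\liminf b_n/n\ge\kappa\Lambda/L>0$ for every sequence of data sets.
\item[(b)] If $\gamma<\gamma^*$, there is a sequence of data sets with $b_n/n\to0$.
\end{enumerate}
\end{pro}
\begin{proof}
See \ref{app:random}.
\end{proof}

\section{Gaussian data}
\label{sec:gaussian}

Gaussian data attain the bound on $G_n$ in Proposition~\ref{pro:finite} up to $o(nq)$, and this identifies the fit.
Let $B$ be the true matrix of slopes, and let $\Sigma_X$ and $\Sigma_Y$ be the covariance matrices of the covariates and of the errors.
We measure the error of an estimate $\hat B$ by $\|\Sigma_X^{1/2}(\hat B-B)\Sigma_Y^{-1/2}\|_F^2$.
Let $\mathcal R_n$ be the error of the ML estimate divided by that of least squares, and put
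\[
r(\nu)=\int h_\gamma^2\,d\nu\Big/\int h_\gamma(1-h_\gamma)\,d\nu .
\]

\begin{pro}
\label{pro:gaussian}
Assume \eqref{eq:regime}, and let the pairs $(x_i,y_i)$ be a random sample from a nonsingular Gaussian distribution.
Then $2G_n/(nq)\to\Lambda$ in probability.
The following limits also hold in probability.
\begin{enumerate}
\item[(a)] If $\gamma\le\gamma^*$, then $\mathcal R_n\to1$.
\item[(b)] If $\gamma>\gamma^*$, then
\[
\hat\eta\to\eta^*,\qquad\frac{b_n}{n}\to1-a^*,\qquad\frac1n\sum_{i=1}^n\hat u_i(1-\hat u_i)\to0,\qquad
\mathcal R_n\to\frac{1-\gamma}{\gamma}\,r(\nu_{a^*})>1 .
\]
\end{enumerate}
\end{pro}
\begin{proof}
See \ref{app:random}.
\end{proof}

Just above the threshold, then, nearly the whole sample is flagged, with posterior probabilities close to one.
The constraint $\alpha\ge\alpha^*$ is meant to keep the good points in the majority, but the limits do not depend on $\alpha^*$.
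Labels that disagree with $\alpha$ cost $O(n)$ in log-likelihood, while the gain is of order $nq$.

\section{Good leverage points}
\label{sec:leverage}

Now let the $x_i$ be a random sample from a contaminated Gaussian distribution, with fixed $\alpha_X\in(0,1)$ and $\eta_X>1$.
That is, $v_i\sim\text{Bernoulli}(\alpha_X)$, and $x_i$ is $N(\mu_X,\Sigma_X)$ if $v_i=1$ and $N(\mu_X,\eta_X\Sigma_X)$ if $v_i=0$.
Let the errors $y_i-\beta'x_i^*$ be independent $N(0,\Sigma_Y)$ vectors, independent of the $(x_i,v_i)$.
The observations with $v_i=1$ are typical, those with $v_i=0$ are good leverage points, and none is an outlier.

\begin{pro}
\label{pro:leverage}
In this setting, suppose that $p/n\to0$, $q/n\to0$ and $q/\ln^2n\to\infty$.
The following limits hold in probability.
\begin{enumerate}
\item[(a)] If $p^2q/n^2\to0$, then $\#\{i:\hat u_i<\theta\}/n\to0$ for every $\theta<\alpha^*$. In particular, $b_n/n\to0$ if $\alpha^*>1/2$.
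\item[(b)] If $p^2q/n^2\to\infty$, then $n^{-1}\sum_i|\hat u_i-(1-v_i)|\to0$. Thus, up to $o(n)$ exceptions, the flagged observations are exactly the typical ones, and $b_n/n\to\alpha_X$.
\end{enumerate}
\end{pro}
\begin{proof}
See \ref{app:leverage}.
\end{proof}

The reason is that a leverage point attracts the fitted regression.
Its residual variance is smaller than that of a typical point by a relative amount of order $p/n$.
With $q$ responses, a relative difference much larger than $q^{-1/2}$ can be detected in a single observation.
The fit then takes the leverage points as its reference population.

\section{Numerical values}
\label{sec:numbers}

Table~\ref{tab:values} evaluates \eqref{eq:threshold}, \eqref{eq:explicit} and the limits in Proposition~\ref{pro:gaussian}.
No simulation is involved.

\begin{table}[!ht]
\caption{Values for $\eta^*=500$. Left: the threshold. Right: limits for Gaussian data when $\kappa=0$.}
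\label{tab:values}
\centering
\begin{tabular}{cc}
\toprule
$\kappa$ & $\gamma^*$\\
\midrule
0 & 0.159\\
0.1 & 0.114\\
0.2 & 0.079\\
0.5 & 0.021\\
\bottomrule
\end{tabular}
\qquad\qquad
\begin{tabular}{cccc}
\toprule
$\gamma$ & $\Lambda$ & $b_n/n$ & $\mathcal R_n$\\
\midrule
0.2 & 0.03 & 0.958 & 2.03\\
0.3 & 0.25 & 0.856 & 3.06\\
0.4 & 0.59 & 0.755 & 3.25\\
0.5 & 0.99 & 0.655 & 3.12\\
\bottomrule
\end{tabular}
\end{table}

Proposition~\ref{pro:finite} is informative at ordinary sample sizes.
Take $n=200$, $p=60$, $q=20$, $\alpha^*=1/2$, $\eta^*=500$ and $|S|=29$.
Newton's inequalities give $m_{p+q}/m_p\le(m_{p+1}/m_p)^q$, and substitution shows that $c_{\nu_{0.145}}(0.3)>0.2236$.
By \eqref{eq:darroch} below,
\[
\Lambda_n\ge0.145\ln500+\ln0.2236-\ln(61/140)>0.233 .
\]
Hence every data set of this size has $G_n>327$ and at least one flagged observation.
On the same scale, the Bayesian information criterion charges only $\ln200\approx5.3$ for the two extra parameters.

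\section{Discussion}
\label{sec:discussion}

The limits found here belong to maximum likelihood.
Under Gaussian errors and with $p+q<n$, the usual studentized residual distances have an exact beta distribution \citep[see, e.g.,][]{SvR98}, so a Bonferroni rule controls false alarms on both sides of the curve.
For the ML fit, lowering $\eta^*$ cannot move the curve beyond $\gamma=(1-\kappa)/2$, as shown in \ref{app:variational}.
It has no effect on the rate in Proposition~\ref{pro:leverage}.
Because Proposition~\ref{pro:finite} is deterministic, it also applies to an ML fit within any full-rank group produced by a hard clustering of the same data.

Several questions remain.
\begin{itemize}
\item We treat the global maximizer. An iterative algorithm started at the Gaussian fit may stop at another local maximum. We also do not treat the mixture likelihood with unknown memberships, which is unbounded without further constraints.
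\item Below the curve, Proposition~\ref{pro:gaussian} gives efficiency but does not determine the fraction of false outliers. Proposition~\ref{pro:sharp} leaves open the case $\gamma=\gamma^*$.
\item Proposition~\ref{pro:variational} covers all distributions of weights with ratio at most $\eta^*$. It may therefore help in studying models with more variance levels, such as that of \citet{YPM26}.
\item A restricted likelihood in the sense of \citet{PT71} is a natural candidate for a repair.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{pro:finite}}
\label{app:finite}

Let $(Q,U)$ be the Gram--Schmidt orthonormalization of $(X,Y)$.
For $w\in(0,\infty)^n$, put $W=\diag(w)$ and $M_w=W-WQ(Q'WQ)^{-1}Q'W$.
Define $g$ and $F$ by
\begin{equation}
e^{qg(w)}=\det(U'M_wU)=\frac{\det(Y'M_wY)}{\det(Y'M_{\one}Y)}
=\frac{\det\{(Q,U)'W(Q,U)\}}{\det(Q'WQ)},\qquad
F(w)=\frac1n\sum_i\ln w_i-g(w).
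\label{eq:g}
\end{equation}
The matrix $U'M_wU$ is a Schur complement of $(Q,U)'W(Q,U)$.
It is therefore increasing and homogeneous of degree one in $w$, with eigenvalues in $[\min w_i,\max w_i]$.
It follows that $F$ is unchanged by rescaling $w$, and that
\begin{equation}
|F(w)-F(\tilde w)|\le2\max_i|\ln w_i-\ln\tilde w_i| .
\label{eq:lipw}
\end{equation}
By weighted least squares, the maximum over $(\beta,\Sigma)$ of $\sum_i\ln\phi(y_i;\beta'x_i^*,\Sigma/w_i)$ exceeds the Gaussian maximum by $nqF(w)/2$.
Below, a bar denotes the mean of a vector, and $\KL(u\|\alpha)$ is the Kullback--Leibler divergence between Bernoulli distributions.

\begin{lem}
\label{lem:profile}
The quantity $2G_n/(nq)$ is the maximum of
\[
\Psi(u,\alpha,\eta)=\bar u\ln\eta-g\{\one+(\eta-1)u\}-\frac{2}{nq}\sum_i\KL(u_i\|\alpha)
\]
over $u\in[0,1]^n$, $\alpha\in[\alpha^*,1]$ and $\eta\in[1,\eta^*]$.
This maximum is attained at $(\hat u,\hat\alpha,\hat\eta)$, and $\hat\beta$ is the weighted least squares estimate with weights $\hat w=\one+(\hat\eta-1)\hat u$.
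With $\hat S=\{i:\hat u_i\ge1/2\}$, we have, for all $S$ and all $\eta\in[1,\eta^*]$,
\begin{equation}
F(w^{S,\eta})+\frac2q\ln(1-\alpha^*)\le\frac{2G_n}{nq}\le\min\left\{F(\hat w),\ F(w^{\hat S,\hat\eta})+\frac2q\ln2\right\}.
\label{eq:sandwich}
\end{equation}
\end{lem}
\begin{proof}
We use the variational identity behind the EM algorithm \citep{NH98}:
\begin{equation}
\ln\{\alpha\phi_1+(1-\alpha)\phi_0\}=\max_{u\in[0,1]}\{u\ln\phi_1+(1-u)\ln\phi_0-\KL(u\|\alpha)\},
\label{eq:gibbs}
\end{equation}
where the maximum is attained at the posterior probability.
Apply it to each term of \eqref{eq:lik}, and maximize over $\beta$ and $\eta\Sigma$ by weighted least squares.
This gives the assertions about $\Psi$ and $\hat\beta$.
The lower bound in \eqref{eq:sandwich} follows by taking $u$ to be the indicator of $S$ and $\alpha=\alpha^*$.
The first upper bound follows from $u\ln\eta\le\ln\{1+(\eta-1)u\}$.
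For the second, each fitted mixture density is at most twice the Gaussian density of the term with the larger posterior probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:finite}]
By the Cauchy--Binet formula,
\[
\det(Q'WQ)=\sum_{|J|=p}\det(Q_J)^2\prod_{i\in J}w_i,\qquad\sum_{|J|=p}\det(Q_J)^2=1,
\]
where $Q_J$ consists of the rows in $J$.
The average of this determinant over all permutations of $w$ is therefore $m_p(w)$, whatever the data.
In the same way, the average of $\det\{(Q,U)'W(Q,U)\}$ is $m_{p+q}(w)$.
The smallest of several ratios of positive numbers is at most the ratio of the averages.
Hence some permutation $\tilde w$ of $w$ has $F(\tilde w)\ge\bar F(w)$.
Thus $\max_SF(w^{S,\eta^*})\ge\Lambda_n$, and \eqref{eq:sandwich} gives the bound on $G_n$.

Now take $w=w^{\hat S,\hat\eta}/\hat\eta$.
Its entries lie in $[1/\eta^*,1]$, and at most $b_n$ of them differ from $1$.
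So the inverse of $(Q,U)'W(Q,U)$ differs from the identity by a matrix of rank at most $b_n$.
The same holds for its diagonal block $(U'M_wU)^{-1}$, whose eigenvalues are at most $\eta^*$.
Hence $qF(w)\le-qg(w)\le b_nL$.
Substituting in \eqref{eq:sandwich} gives the bound on $b_n$.
\end{proof}

\section{Proof of Proposition~\ref{pro:variational}}
\label{app:variational}

In this appendix we write $\eta$ for $\eta^*$.
From now on, $\nu[w]$ is the empirical distribution of $\ln w_1,\dots,\ln w_n$.

\subsection{The limit of $\bar F$}

If a sum of independent Bernoulli variables has an integer mean, that integer is a mode \citep{Dar64}.
With success probabilities $cw_i/(1+cw_i)$, the probability of $j$ successes is proportional to $\binom njm_j(w)c^j$.
Let $\nu=\nu[w]$ and $1\le j\le n-2$.
The choices $c=c_\nu(j/n)$ and $c=c_\nu\{(j+1)/n\}$ give
\begin{equation}
\frac1{c_\nu\{(j+1)/n\}}\le\frac{n-j}{j+1}\cdot\frac{m_{j+1}(w)}{m_j(w)}\le\frac1{c_\nu(j/n)} .
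\label{eq:darroch}
\end{equation}
The derivative of $\ln c_\nu(x)$ is $1/N(x)$, where $N(x)=\int h_x(1-h_x)\,d\nu$.
It is bounded on compact subintervals of $(0,1)$, uniformly over measures on a fixed bounded interval.
Summing logarithms over $j=p,\dots,p+q-1$ therefore gives, for every fixed $C_0>1$,
\begin{equation}
\sup_{w\in[1,C_0]^n}|\bar F(w)-\Phi(\nu[w])|\to0 .
\label{eq:Fbar}
\end{equation}
In particular, $\Lambda_n\to\max_{a\in[0,1]}\Phi(\nu_a)$.

\subsection{Reduction to two points}

The functional $\Phi$ is weakly continuous on measures on $[0,L]$, invariant under translation, and zero at point masses.
Write $c=c_\nu(\gamma)$ and $\tilde c=c_\nu(\gamma+\kappa)$.
By implicit differentiation, the derivative of $\Phi$ at $\nu$ in the direction $\delta_\omega-\nu$ is $\psi(\omega)-\int\psi\,d\nu$, where
\[
\psi(\omega)=\omega-\operatorname{av}_x\frac{h_x(\omega)}{N(x)}
=\omega-\operatorname{av}_x\frac{\partial}{\partial x}\ln\{1+c_\nu(x)e^\omega\}.
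\]
Whether $\kappa$ is positive or zero, this gives
\[
\psi'(\omega)=1-\frac{\text{const}\cdot e^\omega}{(1+ce^\omega)(1+\tilde ce^\omega)},
\]
which has at most two real zeros.

A maximizer $\nu$ is supported on the points where its own $\psi$ is largest in $[0,L]$.
Three support points would give three zeros of $\psi'$: the middle point and two more from Rolle's theorem.
Two support points at distance less than $L$ can be translated into $(0,L)$.
The translate is again a maximizer, and its $\psi'$ vanishes at both points and between them.
So every maximizer is a point mass or some $\nu_a$.
This also proves $\Lambda_n\to\Lambda$.

\subsection{The two-point problem}

Put $f(a)=\Phi(\nu_a)$, so that $f(0)=f(1)=0$.
Let $\rho(x)=\{1+\eta c_{\nu_a}(x)\}/\{1+c_{\nu_a}(x)\}\in(1,\eta)$ and $A(x)=1+(\eta-1)x$.
The equation defining $c_{\nu_a}(x)$ reads $(1-a)(\rho-1)+a\eta(1-1/\rho)=(\eta-1)x$.
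Hence
\begin{equation}
a=\frac{\rho(x)\{A(x)-\rho(x)\}}{\{\rho(x)-1\}\{\eta-\rho(x)\}},
\qquad f'(a)=\psi(L)-\psi(0)=L-\operatorname{av}_x(\ln\rho)'(x).
\label{eq:fprime}
\end{equation}

We claim that $f'$ has at most two zeros in $[0,1]$.
If $\kappa=0$, then $N(\gamma)=\{\gamma+(1-\gamma)\eta c^2\}/\{(1+c)(1+\eta c)\}$, and so
\begin{equation}
f'(a)=L-\frac{(\eta-1)c}{\gamma+(1-\gamma)\eta c^2}.
\label{eq:fprime0}
\end{equation}
Since $c$ is strictly decreasing in $a$, the claim follows.
If $\kappa>0$, put $\lambda=\eta^\kappa\in(1,\eta)$ and $\rho=\rho(\gamma)$.
Then $f'(a)=0$ means that $\rho(\gamma+\kappa)=\lambda\rho$.
Equating the expressions for $a$ in \eqref{eq:fprime} at $\gamma$ and at $\gamma+\kappa$ gives
\[
\{A(\gamma)-\rho\}(\lambda\rho-1)(\eta-\lambda\rho)=\lambda\{A(\gamma+\kappa)-\lambda\rho\}(\rho-1)(\eta-\rho).
\]
The cubic terms cancel, and the two sides differ at $\rho=1$.
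So there are at most two roots $\rho$, and each determines $a$.
This proves the claim.

At $a=0$ we have $\rho(x)=A(x)$, and at $a=1$ we have $\rho(x)=\eta/A(1-x)$.
Let $K(s)$ be the average of $A'/A$ over $[s,s+\kappa]$.
Then
\[
f'(0)=L-K(\gamma),\qquad f'(1)=L-K(1-\gamma-\kappa).
\]
The function $K$ is strictly decreasing, and solving $K(s)=L$ gives $s=\gamma^*$.
The function $A'/A$ is strictly convex and has average $L$ over $[0,1]$.
Its average over the centred interval of length $\kappa<1$ is therefore less than $L$.
Hence $\gamma^*<(1-\kappa)/2$.

Let $\gamma\le\gamma^*$.
Then $1-\gamma-\kappa>\gamma^*$, so $f'(0)\le0<f'(1)$.
Suppose that $f(a_0)\ge0$ for some $a_0\in(0,1)$.
Since $f'$ has finitely many zeros, there are $a_1\in(0,a_0)$ and $a_2\in(a_0,1)$ with $f'(a_1)>0>f'(a_2)$.
Then $f'$ vanishes in each of $[0,a_1)$, $(a_1,a_2)$ and $(a_2,1)$, contrary to the claim.
So $f<0$ on $(0,1)$.

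Let $\gamma>\gamma^*$.
Then $f'(0)>0$, so the maximum of $f$ is positive and is attained in $(0,1)$.
The maximizer is unique, because two maximizers would give three zeros of $f'$.
As $\gamma\downarrow\gamma^*$, any limit point of $a^*$ is both a maximizer of $f$ and a zero of $f'$ for $\gamma=\gamma^*$.
By the previous paragraph, it must be $0$.
Finally, \eqref{eq:fprime0} is negative exactly when $c$ lies between the roots of the quadratic in \eqref{eq:explicit}.
As $a$ increases, $c$ decreases, so the maximum occurs at the larger root.
Solving $\int h_\gamma\,d\nu_a=\gamma$ for $a$ gives the formula for $a^*$. \qed

\section{Proofs of Propositions~\ref{pro:sharp} and \ref{pro:gaussian}}
\label{app:random}

Assume \eqref{eq:regime}.
Let $\Gamma$ and $E$ be independent standard Gaussian matrices of sizes $n\times(p-1)$ and $n\times q$.
The letter $C$ denotes constants that do not depend on $n$.
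We use three standard facts.
The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$.
A $1$-Lipschitz function of a standard Gaussian vector deviates from its median by more than $s$ with probability at most $2e^{-s^2/2}$ \citep[for both, see][]{DS01}.
A function of a Haar element of $SO(n)$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-ns^2/C}$ \citep[Theorem~5.17]{Mec19}.

\begin{lem}
\label{lem:uniform}
Fix $C_0>1$.
Let $t\in[1,C_0]^n$ be deterministic, $T=\diag(t)$, $X=(\one,T^{1/2}\Gamma)$ and $Y=T^{1/2}E$.
Write $wt$ for the entrywise product.
Then, in probability,
\[
\sup_{w\in[1,C_0]^n}\big|F(w)-\Phi(\nu[wt])+\Phi(\nu[t])\big|\to0 .
\]
\end{lem}
\begin{proof}
Let $g^\circ$ and $F^\circ$ be defined by \eqref{eq:g} for the matrices $(\Gamma,E)$, with no intercept, and fix $w\in[1,C_0^2]^n$.
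The corresponding frame $(Q,U)$ is distributed as the first $p-1+q$ columns of a Haar element of $SO(n)$.
The matrix $U'M_wU$ is $C$-Lipschitz in that element, and its $q$ eigenvalues are at least $1$.
Hence $g^\circ(w)$ is $C/\sqrt q$-Lipschitz.
With $\mu=\E g^\circ(w)$, we obtain
\begin{equation}
P\{|g^\circ(w)-\mu|>\varepsilon\}\le2e^{-nq\varepsilon^2/C}.
\label{eq:conc}
\end{equation}
To find $\mu$, put $D=\det(Q'WQ)$.
The rows of the frame are exchangeable, so the averaging identity of \ref{app:finite} gives
\[
\E\{De^{qg^\circ(w)}\}\big/\E D=m_{p-1+q}(w)\big/m_{p-1}(w).
\]
We have $1\le D\le De^{qg^\circ(w)}\le C_0^{2n}$.
Because $q\to\infty$, the event in \eqref{eq:conc} contributes $o(1)$ to either expectation.
So for large $n$, uniformly in $w$, the ratio lies between $e^{q(\mu-\varepsilon)}/2$ and $2e^{q(\mu+\varepsilon)}$.
Now take a union bound in \eqref{eq:conc} over a sup-norm $\varepsilon$-net with $(C/\varepsilon)^n$ points.
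By \eqref{eq:lipw}, and by \eqref{eq:Fbar} with $p-1$ in place of $p$, we get $\sup_w|F^\circ(w)-\Phi(\nu[w])|\to0$ in probability.

For the matrices $(T^{1/2}\Gamma,T^{1/2}E)$, the function defined by \eqref{eq:g} is exactly $F^\circ(wt)-F^\circ(t)$.
It remains to add the intercept.
With probability tending to one, all singular values of $Z$ lie in $[\sqrt n/C,C\sqrt n]$.
Indeed, $T^{-1/2}\one$ has length of order $\sqrt n$, the norm of $(\Gamma,E)$ is $O(\sqrt n)$, and the projection of $(\Gamma,E)$ orthogonal to $T^{-1/2}\one$ is a standard Gaussian matrix with $n-1$ rows.
On this event, the matrices $Y'M_wY$ with and without the intercept have eigenvalues in $[n/C,Cn]$.
They differ by a matrix of rank one.
By interlacing, their log-determinants differ by $O(1)$, so $F$ changes by $O(1/q)$ uniformly in $w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:sharp}]
Part (a) follows from Propositions~\ref{pro:finite} and \ref{pro:variational}.

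For (b), choose $\tau\in(1,\eta^*]$ such that $\gamma$ is still below \eqref{eq:threshold} when $\eta^*$ is replaced by $\tau\eta^*$.
Fix $\delta\in(0,1/2)$ and a set $I$ of $\lfloor\delta n\rfloor$ indices.
Draw data as in Lemma~\ref{lem:uniform}, with $t=w^{I,\tau}$, and let $w=w^{\hat S,\hat\eta}$.
By \eqref{eq:sandwich}, $F(w)\ge F(w^{I^c,\tau})-O(1/q)$.
The vector $w^{I^c,\tau}t$ is constant, so Lemma~\ref{lem:uniform} gives $\Phi(\nu[wt])\ge-o_P(1)$.
The entries of $wt$ lie in $[1,\tau\eta^*]$.
By Proposition~\ref{pro:variational} for $\tau\eta^*$ and compactness, the variance of $\nu[wt]$ tends to zero in probability.

Hence, for all but $o_P(n)$ indices, $\ln w_i+\ln t_i$ is within $(\ln\tau)/3$ of a common value.
Among these indices, $w_i>w_j$ whenever $i\notin I$ and $j\in I$.
This forces $i\in\hat S$ and $j\notin\hat S$, so $b_n/n\to\delta$ in probability.
Thus, for each $\delta$ and all large $n$, some data set has $b_n/n\le2\delta$.
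Letting $\delta$ decrease slowly with $n$ completes the proof.
\end{proof}

\begin{lem}
\label{lem:risk}
Let $X=(\one,\Gamma)$ and $Y=E$, and let $B_w$ be the matrix of weighted least squares slopes.
Then, in probability,
\[
\sup_{w\in[1,\eta^*]^n}\big|\,\|B_w\|_F^2/q-r(\nu[w])\big|\to0 .
\]
\end{lem}
\begin{proof}
Work on the event that the singular values of $Z$ lie in $[\sqrt n/C,C\sqrt n]$.
Dropping the intercept changes $B_w$ by a matrix of rank one and bounded norm.
So we may take $B_w=(\Gamma'W\Gamma)^{-1}\Gamma'WE$.
On this event, $\|B_w\|_F/\sqrt q$ is bounded, is $C$-Lipschitz in $w$ for the sup norm, and is $C/\sqrt{nq}$-Lipschitz in $(\Gamma,E)$.
Extend it to all $(\Gamma,E)$ with the same Lipschitz constant.
Gaussian concentration and the net used above show that it is uniformly close to its median.
By compactness, it remains to find its limit in probability along deterministic sequences with $\nu[w]\to\nu$.

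Given $\Gamma$, the variable $\|B_w\|_F^2/q$ has variance $O_P\{1/(nq)\}$ and mean
\[
\tr\{(\Gamma'W\Gamma)^{-2}\Gamma'W^2\Gamma\}=-\frac{d}{ds}\tr\big[\{\Gamma'(W+sW^2)\Gamma\}^{-1}\big]\Big|_{s=0}.
\]
By \citet{SB95}, the limiting Stieltjes transform $m$ of $\Gamma'W\Gamma/n$ satisfies
\[
\frac1{m(z)}=-z+\int\frac{e^\omega}{1+\gamma m(z)e^\omega}\,d\nu(\omega).
\]
The spectrum is bounded away from zero, so we may let $z\to0$.
This gives $\tr\{(\Gamma'W\Gamma)^{-1}\}\to\gamma m(0)=c_\nu(\gamma)$.
Likewise, for $s$ near $0$, the trace with weights $w_i+sw_i^2$ converges to the solution $c(s)$ of
\[
\int\frac{c(s)(e^\omega+se^{2\omega})}{1+c(s)(e^\omega+se^{2\omega})}\,d\nu(\omega)=\gamma .
\]
The traces are convex in $s$, so their derivatives at $0$ converge too.
Implicit differentiation gives $-c'(0)=r(\nu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:gaussian}]
By affine and regression equivariance, we may take $X=(\one,\Gamma)$ and $Y=E$.
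Propositions~\ref{pro:finite} and \ref{pro:variational}, inequality \eqref{eq:sandwich} and Lemma~\ref{lem:uniform} give
\[
\Lambda-o(1)\le\frac{2G_n}{nq}\le F(\hat w)=\Phi(\nu[\hat w])+o_P(1)\le\Lambda+o_P(1).
\]
This proves the limit of $G_n$, and shows that $\nu[\hat w]$ approaches the set of maximizers of $\Phi$.
Since $\int h_\gamma\,d\nu=\gamma$, Jensen's inequality gives $r(\nu)\ge\gamma/(1-\gamma)$, with equality exactly at point masses.
The limits of $\mathcal R_n$ now follow from Lemma~\ref{lem:risk}, applied at $\hat w$ and at $\one$.

If $\gamma>\gamma^*$, then $\nu[\hat w]\to\nu_{a^*}$.
Because $\hat w_i\le\hat\eta\le\eta^*$ and $a^*>0$, this forces $\hat\eta\to\eta^*$.
The empirical distribution of $\hat u_i=(\hat w_i-1)/(\hat\eta-1)$ then converges to Bernoulli$(a^*)$, which gives the other two limits.
\end{proof}

\section{Proof of Proposition~\ref{pro:leverage}}
\label{app:leverage}

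For vectors in $\mathbb R^n$, write $|a|$ for the Euclidean norm, $\langle a,b\rangle_n=a'b/n$ and $\|a\|_n^2=|a|^2/n$.
The entrywise product is denoted by $\circ$.
By equivariance, take $Y=E$ and $x_i=\sqrt{s_i}\,\Gamma_i$, where $s_i=v_i+\eta_X(1-v_i)$ and $\Gamma_i$ is the $i$th row of $\Gamma$.
Let $H=QQ'$ and $M=I-H$.
In this appendix, $h$ is the diagonal of $H$, so that $\bar h=p/n$.

Since $p=o(n)$, we have $X'X/n=\diag(1,\bar sI)+o_P(1)$ in operator norm.
Hence $nh_i=\{1+o_P(1)\}(1+s_i|\Gamma_i|^2/\bar s)$ uniformly in $i$.
Consequently,
\begin{equation}
\max_ih_i=o_P(1),\qquad\|h\|_n=O_P(p/n),\qquad\text{and}\qquad\|h/\bar h-s/\bar s\|_n=o_P(1)\ \text{ if }p\to\infty .
\label{eq:hat}
\end{equation}
Expectations below are conditional on $X$.
The residual matrix $R=ME$ has independent $N(0,M)$ columns $r_1,\dots,r_q$, and $R'R/n=I+o_P(1)$.
Only the column space of $U$ matters in \eqref{eq:g}, so we take $U=R(R'R)^{-1/2}$.
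Let $U_i$ and $R_i$ denote rows, and put $d_i=n|U_i|^2/q$, so that $\bar d=1$.

\subsection{A uniform expansion}

\begin{lem}
\label{lem:expansion}
Uniformly over $w=\one+e\in[1/\eta^*,\eta^*]^n$ with $\bar e=0$,
\[
g(w)=\langle e,d-\one\rangle_n+o_P(1)\,\|e\|_n^2 .
\]
\end{lem}
\begin{proof}
With $\Delta=\diag(e)$, we have
\[
U'M_wU=I+U'\Delta U-U'\Delta Q(Q'WQ)^{-1}Q'\Delta U .
\]
The eigenvalues of this matrix lie in $[1/\eta^*,\eta^*]$, so
\[
qg(w)=\tr(U'\Delta U)+O\big(\|U'\Delta U\|_F^2+\|Q'\Delta U\|_F^2\big).
\]
The trace equals $q\langle e,d-\one\rangle_n$.
It therefore suffices to show that, uniformly in $e$,
\begin{equation}
\|Q'\Delta R\|_F^2=o_P(q)\,|e|^2\qquad\text{and}\qquad\|R'\Delta R\|_F^2=o_P(nq)\,|e|^2 .
\label{eq:twobounds}
\end{equation}

For independent positive semidefinite $n\times n$ matrices $T_k$, \citet[Theorem~5.1]{Tro16} gives
\begin{equation}
\E\Big\|\sum_kT_k\Big\|\le2\Big\|\sum_k\E T_k\Big\|+C\ln n\ \E\max_k\|T_k\| .
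\label{eq:tropp}
\end{equation}
Let $A$ be a fixed positive semidefinite matrix, and take $T_k=A\circ r_kr_k'=\diag(r_k)A\diag(r_k)$.
Then $\E\max_k\|T_k\|\le C\|A\|\ln n$, and Schur's inequality gives $\|\E T_k\|=\|A\circ M\|\le\max_iA_{ii}$.
For a set $J$ of columns, put $P_J=\sum_{k\in J}r_kr_k'$.
We obtain
\begin{equation}
\E\|A\circ P_J\|\le2q\max_iA_{ii}+C\|A\|\ln^2n .
\label{eq:hadamard}
\end{equation}
Since $\|Q'\Delta R\|_F^2=e'(H\circ RR')e$, the choice $A=H$ proves the first bound in \eqref{eq:twobounds}.

For the second bound, consider first the off-diagonal entries.
We have
\[
\sum_{k\ne l}(r_k'\Delta r_l)^2=4\cdot2^{-q}\sum_Je'(P_{J^c}\circ P_J)e ,
\]
where $J$ runs over all subsets of $\{1,\dots,q\}$.
Apply \eqref{eq:hadamard} conditionally on $A=P_{J^c}$, and use $\E\max_iA_{ii}\le Cq$ and $\E\|A\|\le Cn$.
This gives $\E\|P_{J^c}\circ P_J\|\le C(q^2+n\ln^2n)=o(nq)$ for every $J$.

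For the diagonal entries, put $z_k=r_k\circ r_k-(\one-h)$.
Because $\bar e=0$, we have $r_k'\Delta r_k=e'z_k-e'h$.
By \eqref{eq:hat}, $q(e'h)^2=o_P(nq)|e|^2$.
Moreover, $\|\E z_kz_k'\|=\|2M\circ M\|\le2$.
The bound $|z_k|^2\le2\|r_k\|_\infty^2|r_k|^2+2n$ gives $\E\max_k|z_k|^2\le Cn\ln n$.
So \eqref{eq:tropp} yields $\E\|\sum_kz_kz_k'\|\le C(q+n\ln^2n)=o(nq)$, which completes the proof of \eqref{eq:twobounds}.
\end{proof}

\subsection{The residual distances}

The Wishart matrix $R'R$ is independent of $U$.
Hence $|R_i|^2=U_i'(R'R)U_i$ equals $|U_i|^2$ times a $\chi^2_{n-p}$ variable independent of $U_i$.
Also $|R_i|^2\sim(1-h_i)\chi^2_q$.
It follows that $\E d_i^2=O(1)$ and $\E\{|R_i|^2/q-(1-\bar h)d_i\}^2=O(1/n)$.
Put $\xi_i=\{|R_i|^2/(1-h_i)-q\}/\sqrt{2q}$.
Since $q=o(n)$ and $\max_ih_i=o_P(1)$, we obtain
\begin{equation}
\Big\|d-\one+\frac{h-\bar h\one}{1-\bar h}-\sqrt{2/q}\,\xi\Big\|_n=o_P(q^{-1/2}).
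\label{eq:d}
\end{equation}
For $i\ne j$, the pair $(\xi_i,\xi_j)$ is a standardized sum of $q$ independent, identically distributed pairs with bounded fourth moments.
Its correlation is $H_{ij}^2/\{(1-h_i)(1-h_j)\}$, which tends to zero uniformly because $H_{ij}^2\le h_ih_j$.
By the bivariate central limit theorem and Chebyshev's inequality, the empirical distribution of the $\xi_i$ converges in probability to $N(0,1)$.
Its second moment converges too, since $\E\xi_i^4$ is bounded.

\subsection{The maximizer}

For a triple $(u,\alpha,\eta)$, put $\tau_0=1/\{1+(\eta-1)\bar u\}$, $\tau_1=\eta\tau_0$ and $e=(\tau_1-\tau_0)(u-\bar u\one)$.
Then $\tau_0\{\one+(\eta-1)u\}=\one+e$ and $\bar u\tau_1+(1-\bar u)\tau_0=1$.
Define
\begin{align*}
\mathcal J&=-\bar u\ln\tau_1-(1-\bar u)\ln\tau_0,\\
V&=\bar u(1-\bar u)(\tau_1-\tau_0)^2=\|e\|_n^2+(\tau_1-\tau_0)^2\langle u,\one-u\rangle_n .
\end{align*}
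These are the means of $\tau-1-\ln\tau$ and of $(\tau-1)^2$ under a two-point distribution on $[1/\eta^*,\eta^*]$.
So $\mathcal J\ge V/C$, and $\mathcal J=\{1/2+o(1)\}V$ when $\tau_1-\tau_0\to0$.
By Lemma~\ref{lem:expansion}, uniformly in the triple,
\begin{equation}
\Psi=-\mathcal J-\langle e,d-\one\rangle_n+o_P(1)V-\frac2{nq}\sum_i\KL(u_i\|\alpha).
\label{eq:Psi}
\end{equation}
At a maximizer $\Psi\ge0$, and hence $V=O(\|d-\one\|_n^2)$.
By passing to subsequences, we may assume that all the convergences in probability above hold almost surely.
We then fix an outcome, and pass to further subsequences along which the bounded scalar quantities below converge.

\begin{proof}[Proof of (a)]
By \eqref{eq:hat} and \eqref{eq:d}, $\|d-\one-\sqrt{2/q}\,\xi\|_n=o(q^{-1/2})$.
So $V=O(1/q)$ at the maximizer, whose hats we omit.
Put $\mu_j=\sqrt{q/2}\,(1-\tau_j)$.
Multiplying \eqref{eq:Psi} by $q/2$ gives
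\begin{equation}
0\le-\frac{q\mathcal J}{2}+\frac1n\sum_i\{u_i\mu_1+(1-u_i)\mu_0\}\xi_i-\frac1n\sum_i\KL(u_i\|\alpha)+o(1).
\label{eq:local}
\end{equation}
If $\bar u\to1$, the conclusion is immediate.

Suppose that $\bar u\to0$.
The middle term in \eqref{eq:local} is $(\mu_1-\mu_0)\langle u-\bar u\one,\xi\rangle_n$, and $(\mu_1-\mu_0)^2\bar u=O(1)$.
By the Cauchy--Schwarz inequality and the uniform integrability of the $\xi_i^2$,
\[
|\langle u,\xi\rangle_n|\le\sqrt{\bar u}\,\langle u,\xi\circ\xi\rangle_n^{1/2}=o(1)\sqrt{\bar u}.
\]
So the middle term tends to zero.
By convexity, the average divergence is at least $\KL(\bar u\|\alpha)\ge-\ln(1-\alpha^*)-o(1)$.
This contradicts \eqref{eq:local}.

In the remaining case, $\bar u$ has a limit in $(0,1)$.
So does $\alpha$, because maximizing $\Psi$ over $\alpha$ gives $\alpha=\max(\bar u,\alpha^*)$.
The $\mu_j$ are bounded, and $q\mathcal J=\bar u\mu_1^2+(1-\bar u)\mu_0^2+o(1)$.
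By \eqref{eq:gibbs}, the right side of \eqref{eq:local} is at most
\[
\frac1n\sum_i\ln\left\{\alpha e^{\mu_1\xi_i-\mu_1^2/2}+(1-\alpha)e^{\mu_0\xi_i-\mu_0^2/2}\right\}+o(1).
\]
This converges to minus the Kullback--Leibler divergence of $N(0,1)$ from $\alpha N(\mu_1,1)+(1-\alpha)N(\mu_0,1)$, evaluated at the limiting parameters.
The divergence must therefore vanish, so $\mu_0,\mu_1\to0$.
Now \eqref{eq:local} gives $n^{-1}\sum_i\KL(u_i\|\alpha)\to0$, and Pinsker's inequality gives $\|u-\alpha\one\|_n\to0$.
Since $\alpha\ge\alpha^*>\theta$, the conclusion follows.
\end{proof}

\begin{proof}[Proof of (b)]
Here $p\to\infty$, because $q=o(n)$.
Let $\sigma=\|h-\bar h\one\|_n$.
Let $\zeta$ be the vector $\one-v$, standardized so that $\bar\zeta=0$ and $\|\zeta\|_n=1$; its entries are bounded.
By \eqref{eq:hat} and \eqref{eq:d},
\[
\sigma\asymp p/n\gg q^{-1/2}\qquad\text{and}\qquad\|d-\one+\sigma\zeta\|_n=o(\sigma).
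\]
Take $u=\one-v$ and $\alpha=\alpha^*$, and choose $\eta\to1$ so that $e=\sigma\zeta$.
Then \eqref{eq:Psi} gives $\Psi=\sigma^2/2+o(\sigma^2)$.
At the maximizer, whose hats we again omit, we therefore have $V=O(\sigma^2)$ and
\begin{equation}
\sigma^2/2-o(\sigma^2)\le-\mathcal J+\sigma\langle e,\zeta\rangle_n .
\label{eq:compare}
\end{equation}
The mean of $|u_i-\bar u|$ is at most $2\bar u(1-\bar u)$, so $|\langle e,\zeta\rangle_n|\le C\{\bar u(1-\bar u)V\}^{1/2}$.
By \eqref{eq:compare}, $\bar u(1-\bar u)$ is thus bounded away from zero.
Hence $\tau_1-\tau_0=O(\sigma)$ and $\mathcal J=V/2+o(\sigma^2)$.
Completing the square in \eqref{eq:compare} gives
\[
\|e-\sigma\zeta\|_n^2+(\tau_1-\tau_0)^2\langle u,\one-u\rangle_n=o(\sigma^2).
\]
The first term shows that $\tau_1-\tau_0\asymp\sigma$, and that $u$ is within $o(1)$, in the norm $\|\cdot\|_n$, of $\bar u\one+\sigma\zeta/(\tau_1-\tau_0)$.
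This vector takes two values, separated by a gap bounded away from zero, and the larger is taken where $v_i=0$.
The second term shows that both values tend to points of $\{0,1\}$.
Hence $\|u-(\one-v)\|_n\to0$.
\end{proof}

\end{document}
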